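# A Short Proof that Satisficing Project Selection with Correlated Returns is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

This note considers the choice of a fixed number of noninteracting projects so as to maximize the entropic satisficing measure. Hall, Long, Qi and Sim show that correlation between returns makes this problem intractable. We give a simpler proof. Each edge of a graph pays one unit to one of its two ends, chosen by a fair coin. The return that a set of vertices can guarantee is the number of edges inside it, so the problem contains Clique. This argument also gives NP-hardness in the strong sense, which the original reduction does not. With rational data and given factor ranges, we verify membership in NP for an infinite threshold, the case used in the original proof. For finite thresholds, we verify it assuming efficient exact computation with the worst-case exponential moments.

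*Key words and phrases:* project selection; satisficing; correlated returns; computational complexity.

## 1 Introduction

A manager who must choose $m$ of $n$ projects often judges a portfolio against a target return. When the returns are independent and the projects do not interact, an exponential utility lets the manager score each project separately and take the best $m$. When the returns are correlated, one project can insure another, and separate scores no longer suffice. We give a short explanation of why the problem then becomes hard.

Brown and Sim (2009) introduce the entropic satisficing measure, which is the greatest risk aversion at which the certainty equivalent of a return still reaches the target. Hall et al. (2009) apply it to project selection. The journal version of their work is Hall et al. (2015), but our numbering and comparisons refer to the 2009 manuscript. Its Theorem 1, which we regard as its main theorem, states that the recognition problem with correlated returns is NP-complete under a uniform matroid, even without interactions.

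The only earlier proof that we know of is theirs. It encodes the numbers of an Equal Cardinality Partition instance as centered coefficients of a common factor. It then computes the certainty equivalent in closed form, and recovers a partition from the equality case of Jensen's inequality. Membership in NP is not discussed.

Related results are known for min-max selection over an explicit list of scenarios. Averbakh (2001) proves NP-hardness for two scenarios. Kasperski et al. (2013) prove strong NP-hardness when the number of scenarios is part of the input. We do not use either result.

Our proof replaces the calculation by a count of edges. It needs no encoding of numbers, no formula for the certainty equivalent, and no equality case. It also starts from a more basic problem: Clique is one reduction away from Satisfiability (Karp 1972), whereas the standard route to Equal Cardinality Partition passes through several, including an encoding by large integers (Garey and Johnson 1979). The fact behind the count is classical. Over all orientations of a graph, the least total indegree of a vertex set is the number of edges inside it; see Hakimi (1965), and Charikar (2000) for a related use with dense subgraphs. We are not aware of an earlier application of this fact to satisficing.

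Section 2 defines the model, and Section 3 proves the main theorem. For completeness, Sections 4 and 5 give self-contained proofs of the other two theorems of Hall et al. (2009). Those two sections assemble classical arguments, and we do not claim to improve on those arguments. Section 6 concludes.

## 2 Satisficing Model

In this section, we state the problem and fix the computational conventions.

Let $N=\{1,\dots,n\}$ be the set of projects. Project $i$ has return
$$\tilde r_i=r_i^0+\sum_{k=1}^K r_i^k\tilde z_k,$$
where the factors $\tilde z_1,\dots,\tilde z_K$ are bounded and independent. We set $\tilde z_0=1$. The distribution of each factor ranges over its own family, and $\mathbb F$ denotes the resulting family of product distributions. Without interactions, a selection $S\subseteq N$ has return $\tilde\pi(S)=\sum_{i\in S}\tilde r_i$.

For a return $\tilde v$, a target $\tau$ and $\alpha>0$, define
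$$C_\alpha(\tilde v)=-\frac1\alpha\ln\sup_{\mathbb P\in\mathbb F}\mathbb E_{\mathbb P}\big(e^{-\alpha\tilde v}\big),\qquad \rho_\tau(\tilde v)=\sup\{\alpha>0: C_\alpha(\tilde v)\ge\tau\},$$
with $\sup\emptyset=0$. The condition $C_\alpha(\tilde v)\ge\tau$ says exactly that
$$\mathbb E_{\mathbb P}\big(e^{\alpha(\tau-\tilde v)}\big)\le1\quad\text{for all }\mathbb P\in\mathbb F.\tag{1}$$

Under a uniform matroid, the selection problem is
$$\rho^*_\tau=\max\{\rho_\tau(\tilde\pi(S)): S\subseteq N,\ |S|=m\}.\tag{2}$$
Its *recognition version* asks whether $\rho_\tau^*\ge a$ for a given threshold $a\in(0,\infty]$. The reduction of Hall et al. (2009) uses $a=\infty$.

All finite numbers in the input are rational. They include the ends of the range $[l_k,h_k]$ of each factor. This is the smallest closed interval that contains $\tilde z_k$ almost surely under every $\mathbb P\in\mathbb F$.

Hall et al. (2009) assume throughout that the moments $M_k(t)=\sup_{\mathbb P\in\mathbb F}\mathbb E_{\mathbb P}(e^{t\tilde z_k})$ can be computed efficiently. They do not discuss precision, and we read their assumption as follows.

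**Assumption 1** *For rational $t$, the values $M_k(t)$, $k=0,\dots,K$, can be evaluated, multiplied and compared exactly in polynomial time.*

We use Assumption 1 only for membership in NP when $a$ is finite.

## 3 Complexity of the Satisficing Model

We begin with two immediate consequences of (1). The second is the usual exponential Markov bound.

**Lemma 1**

*(a) If $\tilde v\ge\tau$ almost surely under every $\mathbb P\in\mathbb F$, then $\rho_\tau(\tilde v)=\infty$.*

*(b) If $\mathbb P(\tilde v\le\tau-\epsilon)\ge\delta$ for some $\mathbb P\in\mathbb F$ and $\epsilon,\delta>0$, then $\rho_\tau(\tilde v)\le\ln(1/\delta)/\epsilon$.*

Proof. In (a), the integrand in (1) is at most 1 for every $\alpha>0$. In (b), inequality (1) forces $\delta e^{\alpha\epsilon}\le1$. $\square$

**Theorem 1** *With correlated returns and no interactions, the recognition version of problem (2) is strongly NP-hard, both for $a=\infty$ and for finite $a$. It is NP-complete for $a=\infty$ and, under Assumption 1, also for finite $a$.*

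Proof. We reduce from the following problem, which Karp (1972) shows to be NP-complete.

**Clique:** Given a simple graph with vertex set $N$ and $K$ edges, and a positive integer $m\le|N|$, are there $m$ pairwise adjacent vertices?

The projects are the vertices, and the target is $\tau=\binom m2$. Each edge pays one unit to one of its ends, chosen by an independent fair coin. That is, if the $k$th edge joins $i<j$, then it contributes $\tilde z_k$ to $\tilde r_i$ and $1-\tilde z_k$ to $\tilde r_j$, where $\tilde z_k$ is uniform on $\{0,1\}$. Consider a selection $S$ of $m$ projects.

If $S$ is a clique, then it is paid by its $\tau$ inner edges however the coins fall. By Lemma 1(a), $\rho_\tau(\tilde\pi(S))=\infty$.

If $S$ is not a clique, then it has at most $\tau-1$ inner edges. With probability at least $2^{-K}$, every other edge pays an end outside $S$. By Lemma 1(b), $\rho_\tau(\tilde\pi(S))\le K\ln2$.

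Hence, for $a=\infty$ and for $a=K+1$, we have $\rho^*_\tau\ge a$ if and only if there is a clique of size $m$. The numbers in the instance are polynomially bounded, so this proves strong NP-hardness.

It remains to check membership in NP. The certificate is $S$. Let $u_k=\sum_{i\in S}r_i^k$, so that $\tilde\pi(S)=\sum_{k=0}^K u_k\tilde z_k$. For $a=\infty$, Lemma 1 shows that we must test whether $\tilde\pi(S)\ge\tau$ almost surely under every $\mathbb P\in\mathbb F$. By independence, this is the rational inequality
$$u_0+\sum_{k=1}^K\min\{u_kl_k,u_kh_k\}\ge\tau.$$
For finite $a$, note that each expectation in (1) is continuous and convex in $\alpha$, and equals 1 at $\alpha=0$. The values $\alpha\ge0$ that satisfy (1) therefore form a closed interval starting at 0. Thus we need only test (1) at $\alpha=a$. This test is $\prod_{k=1}^K M_k(-au_k)\le M_0(a(u_0-\tau))$, which takes polynomial time under Assumption 1. $\square$

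The same instances rule out approximation.

**Corollary 1** *Unless P = NP, no polynomial time algorithm always finds a selection whose value in problem (2) is within a finite factor of $\rho^*_\tau$.*

Proof. If the graph has a clique of size $m$, then such an algorithm must return a selection of infinite value, and hence a clique. $\square$

**Remark 1** Hall et al. (2009) assume in their model that some feasible selection has worst-case expected return strictly above $\tau$. Theorem 1 remains true under this restriction. We may take $m\ge3$ and add a disjoint star with $m^2$ edges to the graph. This creates no new clique of size $m$, and any selection containing the center has expected return at least $m^2/2>\tau$.

**Remark 2** The original reduction uses only one factor, although this is not part of the theorem's statement. Lemma 1 recovers that refinement too. Given an Equal Cardinality Partition instance $c_1,\dots,c_n$, Hall et al. (2009) take $m=n/2$, $\tau=\frac12\sum_i c_i$ and $\tilde r_i=2\tau/n+(c_i-2\tau/n)\tilde z$, with $\tilde z$ uniform on $\{-1,1\}$. The return of a feasible $S$ is $\sum_{i\in S}c_i$ or $2\tau-\sum_{i\in S}c_i$, with equal probability. Its value is therefore infinite exactly when $\sum_{i\in S}c_i=\tau$.

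## 4 Cutting Plane Algorithm

In this section, we prove Theorem 2 of Hall et al. (2009). The termination argument is theirs, and is standard for methods in the style of Kelley (1960). We validate the cuts by a change of measure.

Fix $\alpha>0$, a nonempty set $\mathcal X$ of binary vectors of a given dimension, and coefficient vectors $v^0,\dots,v^K$. Let $f_k(u)=C_\alpha(u\tilde z_k)$. As in the original model, suppose that for each $k$ and $u$, some $\mathbb Q\in\mathbb F$ maximizes $\mathbb E_{\mathbb P}(e^{-\alpha u\tilde z_k})$. Fix such a $\mathbb Q$, and put
$$D_k(u)=\frac{\mathbb E_{\mathbb Q}(\tilde z_ke^{-\alpha u\tilde z_k})}{\mathbb E_{\mathbb Q}(e^{-\alpha u\tilde z_k})}.$$
With $\mathcal U_k=\{x'v^k:x\in\mathcal X\}$, their reformulated problem is
$$\max_{x\in\mathcal X,\ t}\Big\{\sum_{k=0}^Kt_k:\ t_k\le f_k(u)+D_k(u)(x'v^k-u)\ \text{ for all }k\text{ and }u\in\mathcal U_k\Big\}.\tag{3}$$

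**Algorithm CuttingPlane**

1. Pick $x\in\mathcal X$, and set $W_k=\{x'v^k\}$ for every $k$.
2. Find an optimal solution $(x,t)$ of (3) with each $\mathcal U_k$ replaced by $W_k$.
3. Stop with this solution if $t_k=f_k(x'v^k)$ for every $k$.
4. Otherwise, insert $x'v^k$ into $W_k$ whenever $t_k>f_k(x'v^k)$, and return to Step 2.

**Theorem 2** *If the worst-case moments are attained, then Algorithm CuttingPlane stops after finitely many iterations at an optimal solution of (3).*

Proof. Given $k$ and $u$, let $\mathbb Q'$ have density proportional to $e^{-\alpha u\tilde z_k}$ with respect to $\mathbb Q$. The mean of $\tilde z_k$ under $\mathbb Q'$ is $D_k(u)$. For every $w$, Jensen's inequality gives
$$e^{-\alpha f_k(w)}\ge\mathbb E_{\mathbb Q}\big(e^{-\alpha w\tilde z_k}\big)=e^{-\alpha f_k(u)}\,\mathbb E_{\mathbb Q'}\big(e^{-\alpha(w-u)\tilde z_k}\big)\ge e^{-\alpha(f_k(u)+D_k(u)(w-u))}.$$
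Thus every cut lies on or above $f_k$, and the cut indexed by $u$ touches $f_k$ at $u$.

In Step 2, each $t_k$ is the least of its current cuts. Hence $t_k\ge f_k(x'v^k)$, with equality if $x'v^k\in W_k$. Every visit to Step 4 therefore enlarges some $W_k$ within the finite set $\mathcal U_k$, so the algorithm stops. The final solution has $t_k=f_k(x'v^k)$, and so satisfies all the cuts in (3). Since it is optimal for a relaxation of (3), it is optimal for (3). $\square$

## 5 Worst-Case Distribution under Ambiguity

In this section, we prove Theorem 3 of Hall et al. (2009). Their proof uses duality for an infinite dimensional linear program, and then refers to Nilim and El Ghaoui (2005). We use instead the Edmundson–Madansky chord bound (Madansky 1959) and a standard identity for relative entropy. For the latter approach to worst-case distributions, see Breuer and Csiszár (2013).

A factor $\tilde z$ falls in scenario $j\in\{1,\dots,J\}$ with probability $p_j$. Given scenario $j$, it may have any distribution on $[\underline\zeta_j,\overline\zeta_j]$ whose mean lies in $[\underline\mu_j,\overline\mu_j]\subseteq[\underline\zeta_j,\overline\zeta_j]$, where $\underline\zeta_j<\overline\zeta_j$. The vector $p$ may be any probability vector in
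$$\mathcal P_\theta=\{p:H(p\|q)\le\theta\},\qquad H(p\|q)=\sum_jp_j\ln(p_j/q_j),$$
where $q$ is a reference probability vector and $\theta\ge0$. Since $q_j=0$ forces $p_j=0$, we discard such scenarios.

Fix $\alpha>0$, and define
$$w_j=\frac{\underline\mu_j-\underline\zeta_j}{\overline\zeta_j-\underline\zeta_j},\qquad\phi_j=(1-w_j)e^{-\alpha\underline\zeta_j}+w_je^{-\alpha\overline\zeta_j}.$$
For $\lambda>0$, define
$$Z(\lambda)=\sum_jq_je^{\phi_j/\lambda},\qquad p_j^\lambda=\frac{q_je^{\phi_j/\lambda}}{Z(\lambda)},\qquad g(\lambda)=\lambda\ln Z(\lambda)+\theta\lambda.$$

**Theorem 3** *The largest conditional expectation of $e^{-\alpha\tilde z}$ in scenario $j$ is $\phi_j$. If $\lambda^*>0$ minimizes $g$ and $p^*=p^{\lambda^*}$, then $\mathbb E(e^{-\alpha\tilde z})$ is maximized by placing, for each $j$, mass $(1-w_j)p_j^*$ at $\underline\zeta_j$ and mass $w_jp_j^*$ at $\overline\zeta_j$.*

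Proof. On $[\underline\zeta_j,\overline\zeta_j]$, the convex function $e^{-\alpha z}$ is at most its chord $L_j(z)$, which is affine and decreasing. Its conditional expectation is therefore at most $L_j(\underline\mu_j)=\phi_j$. The weights $1-w_j$ and $w_j$ on the two ends give mean $\underline\mu_j$ and attain this bound.

It remains to maximize $\sum_jp_j\phi_j$ over $\mathcal P_\theta$. By the definition of $p^\lambda$, every probability vector $p$ satisfies
$$g(\lambda)-\sum_jp_j\phi_j=\lambda\big(H(p\|p^\lambda)+\theta-H(p\|q)\big).\tag{4}$$
Summing the inequality $x\ln(x/y)\ge x-y$ shows that $H(p\|p^\lambda)\ge0$. Hence $g(\lambda)$ bounds the objective on $\mathcal P_\theta$ from above. Differentiating $g$, and then using (4) at $p=p^\lambda$, gives
$$g'(\lambda)=\frac{g(\lambda)-\sum_jp_j^\lambda\phi_j}{\lambda}=\theta-H(p^\lambda\|q).$$
At $\lambda^*$ these expressions vanish. Thus $p^*$ lies in $\mathcal P_\theta$ and attains the bound $g(\lambda^*)$. $\square$

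**Remark 3** The original statement presupposes that $\lambda^*$ exists, which can fail. Let $A$ be the set of indices that maximize $\phi_j$, and let $\theta_0=-\ln\sum_{j\in A}q_j$. Then $H(p^\lambda\|q)$ tends to $\theta_0$ as $\lambda\downarrow0$, and to 0 as $\lambda\to\infty$. If $0<\theta<\theta_0$, then $g'$ has a zero, and the proof above shows that this zero minimizes $g$. If $\theta=0$, then $\mathcal P_\theta=\{q\}$, and we take $p^*=q$. If $\theta\ge\theta_0$, then we take $p^*$ to be $q$ conditioned on $A$, which is feasible and attains $\max_j\phi_j$.

## 6 Concluding Remarks

This note derives the hardness of satisficing project selection from one observation: when the two ends of each edge compete for a unit payment, a portfolio is sure of exactly the payments for which it holds both competitors.

The proof gives three additional insights. First, the difficulty does not depend on large numbers, since the returns are small nonnegative integers. Second, it does not depend on a factor shared by many projects, since each factor affects only two. Third, it persists for approximation within any finite factor.

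Two questions are not answered here. One is whether the problem with a finite threshold and explicitly listed factor distributions belongs to NP without Assumption 1. The other is which patterns of shared factors permit an efficient exact algorithm.
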